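# The Optimal Coreset Exponent for Median and Means Clustering of Line Segments under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset is a small weighted set that reproduces the clustering cost of a given set, up to a factor $1\pm\varepsilon$, for every choice of centers. We study $k$-median and $k$-means under the Fréchet distance when both the inputs and the centers are line segments in $\mathbb R^d$. For fixed $d\ge2$ and $k\ge1$, we show that the worst-case cardinality of a smallest coreset with non-negative weights is
$$\varepsilon^{-\frac{2d-1}{d+1}+o(1)}$$
for both objectives. In the plane this is $\varepsilon^{-1+o(1)}$, whereas the known bounds for the Fréchet distance are of order $\varepsilon^{-2}$.

The lower bound needs only one center and holds for coresets of arbitrary segments. The upper bound is an existence result and is attained by subsets of the input. Although a segment has $2d$ coordinates, the exponent is that of a $(2d-1)$-dimensional problem. We save the last dimension with the rigid-motion framework of Elekes, Sharir, Guth and Katz.

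# 1 Introduction

Clustering summarizes a set of objects by a few representatives. For points in euclidean space the simplest case is the $1$-means. Its cost depends only on the number of points, their sum and the sum of their squared norms. By Carathéodory's theorem, $d+2$ weighted points therefore reproduce it without error.

**Motivation.** Rohde [1, Section 3.4] asked whether the centroid plays the same role for curves under the Fréchet distance, and showed that it fails already for line segments. The reason is that the distance is determined by the initial points for some segments and by the end points for others. He left coresets for the means objective aside. For the median objective with centers from the input, he obtained coresets of cardinality $O(\varepsilon^{-2}\log n)$ for $n$ curves. We determine how much this competition between the two endpoints costs, and thus how far the exponent $2$ can be lowered for segments.

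**The objects and objectives.** Inputs and centers are directed line segments in $\mathbb R^d$. The $(k,2)$-Median objective sums the Fréchet distances from the inputs to their nearest centers. The $(k,2)$-Means objective sums the squares of these distances.

**On the constants.** Throughout, $d\ge2$ and $k\ge1$ are fixed, and $\eta>0$ is an arbitrarily small constant. The $O$-notation may depend on these three numbers. We bound cardinalities and make no claim about running times. We put
$$\theta=\frac{2d-1}{d+1},\qquad \beta=\frac{d-2}{2d-1}=1-\frac1\theta .$$

## 1.1 Main Results

Our first result says that a single center already forces a large coreset.

**Theorem 1.** *Let $d\ge2$. For each of the two objectives and every sufficiently small $\varepsilon>0$, there is a finite set $T$ of line segments in $\mathbb R^d$ whose $\varepsilon$-coresets all have cardinality*
$$\Omega\!\left(\frac{\varepsilon^{-\theta}}{\log(1/\varepsilon)}\right)\ \text{for }(k,2)\text{-Means},\qquad \Omega\!\left(\frac{\varepsilon^{-\theta}}{\log^{2d+1}(1/\varepsilon)}\right)\ \text{for }(k,2)\text{-Median}.$$
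*The coreset may consist of arbitrary segments with non-negative weights. The bounds hold even if the guarantee is required only for single centers chosen from $T$.*

In particular, the bound applies to the discrete median objective of [1] with $k=1$. Our second result shows that the exponent is correct for every fixed number of centers.

**Theorem 2.** *Fix $d\ge2$, $k\ge1$, $\eta>0$ and one of the objectives $(k,2)$-Median and $(k,2)$-Means. For every $\varepsilon\in(0,1)$, every finite set of line segments in $\mathbb R^d$ has a positively weighted subset of cardinality $O(\varepsilon^{-\theta-\eta})$ that is an $\varepsilon$-coreset.*

Thus the exponent is $1$ in the plane and $5/4$ in three-space.

## 1.2 Related Work

The median coresets of [1] were extended and improved by Buchin and Rohde [2], Nath [3] and Braverman et al. [4]. Cohen-Addad et al. [5] obtain cardinality $\widetilde O(kdl\varepsilon^{-2}\log m)$ for inputs with $m$ vertices and centers with $l$ vertices. For fixed $k,d,l,m$, their analysis gives $\widetilde O(\varepsilon^{-2})$ for means as well. Munteanu et al. [6] remove the dependence on $d$ at the price of a larger exponent. These results cover general polygonal curves, but none has an exponent below $2$.

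Smaller exponents are known for points in fixed dimension. Following [4] and Huang et al. [7], Afshani and Schwiegelshohn [8] obtained $\widetilde O(\varepsilon^{-d/(d+1)})$ for the $1$-median. Huang et al. also prove a lower bound $\Omega(k/\varepsilon)$ for $k\ge2$ centers on the line.

Closest in method is the approximation of sums $\sum_i|t-\langle z_i,\xi\rangle|$ over points $z_i\in\mathbb R^s$. Here the optimal exponent is $2s/(s+3)$, by work of Bourgain, Lindenstrauss and Milman [9], Matoušek [10], and Li, Lin and Woodruff [11]. For Theorem 1 we embed the case $s=2d-1$ into the space of segments. Lemma 8 is a grid version of the estimates in [9, 11], and the counting argument follows [11]. From [10] we take the idea of using cells that are both small and rarely crossed. Applied directly in $\mathbb R^{2d}$, that idea suggests only the exponent $4d/(2d+3)>\theta$.

Elekes and Sharir [12] and Guth and Katz [13] turn equal distances in the plane into incidences of lines in three-space. Bardwell-Evans and Sheffer [14] extend this to $(d-1)$-flats in $\mathbb R^{2d-1}$. We use such a correspondence together with polynomial partition trees, cf. [15]. Ezra and Sharir [16] and Agarwal et al. [17] previously sped up intersection queries by partitioning three-space in place of a larger parameter space. Our setting additionally requires that each input is counted exactly once and that the counted values shrink along the tree.

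The passage to a coreset uses factorization norms [18], repeated halving [19], the sensitivities of Langberg and Schulman [20], and the rings of Chen [21].

# 2 Preliminaries

## 2.1 Segments and $\varepsilon$-coresets

We write $|\cdot|$ for the euclidean norm and identify the segment from $p$ to $q$ with $z=(p,q)\in\mathbb R^{2d}$, allowing $p=q$. Its Fréchet distance to $c=(x,y)$ is
$$\|z-c\|=\max\{|p-x|,|q-y|\},$$
cf. [1]. We also use the coordinates $u=p-q$ and $w=p+q$. If $c$ has coordinates $u',w'$, then
$$|p-x|^2-|q-y|^2=\langle u-u',\,w-w'\rangle. \tag{1}$$

**Definition 3.** A *center-set* $C$ consists of at least one and at most $k$ segments. Let $\operatorname{dist}(z,C)=\min_{c\in C}\|z-c\|$ and $\operatorname{cost}(T,C)=\sum_{z\in T}\operatorname{dist}(z,C)^\alpha$, where $\alpha=1$ for the median and $\alpha=2$ for the means objective. A finite set $S$ of segments with weights $\mu\ge0$ is an *$\varepsilon$-coreset* for $T$ if, for every center-set $C$,
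$$\Big|\sum_{z\in S}\mu(z)\operatorname{dist}(z,C)^\alpha-\operatorname{cost}(T,C)\Big|\le\varepsilon\operatorname{cost}(T,C).$$

By continuity, asking for exactly $k$ centers gives the same notion.

## 2.2 Real Algebraic Geometry

We write $Z(P)$ for the real zero set of a polynomial $P$.

**Theorem 4** (Guth [22, Theorems 0.2 and 0.3]). *Given $n$ flats of codimension $e$ in $\mathbb R^s$, a cube $\kappa$ of side $r$ and an integer $D\ge1$, there is a non-zero polynomial $P$ of degree $O(D)$ with the following properties. Call the components of $\kappa\setminus Z(P)$ cells.*

1. *Every cell is open and lies in a subcube of $\kappa$ of side $r/D$.*
2. *Every cell meets $O(n/D^e)$ of the flats.*
3. *A variety of dimension at most $e'$, defined by $O(1)$ equations of degree at most two, meets $O(D^{e'})$ cells.*

*The constants depend only on $s$.*

For item 1, multiply Guth's polynomial by the equations of the $s(D+1)$ hyperplanes of the regular grid on $\kappa$. Item 3 is due to Barone and Basu and to Solymosi and Tao, and holds for every polynomial of degree $O(D)$.

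A semialgebraic set has *bounded complexity* if it is described by boundedly many polynomials of bounded degree. We use the following standard facts in fixed dimension $s$, cf. [23].

* Projections and connected components of such a set have bounded complexity, and the number of components is bounded.
* Such a set is the disjoint union of boundedly many open sets of bounded complexity homeomorphic to $\mathbb R^s$, and a remainder in the zero set of a non-zero polynomial of bounded degree.
* Any $m$ polynomials of bounded degree have $O(m^s)$ sign patterns, and the complement of their zero sets has $O(m^s)$ components.

A finite set $X\subset\mathbb R^{2d}$ is *generic* if, for every $E$, each non-zero polynomial of degree at most $E$ vanishes on fewer than $\binom{2d+E}{E}$ of its points. This holds when all coordinates are algebraically independent. It is preserved by taking subsets and by invertible affine maps.

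## 2.3 Factorization Norms

**Definition 5.** Let $\mathcal F$ be a family of real functions on a finite set $X$. Then $\gamma(\mathcal F)$ is the infimum of all $M$ for which there are euclidean vectors with $f(z)=\langle\mathbf a_f,\mathbf b_z\rangle$ and $|\mathbf a_f|^2,|\mathbf b_z|^2\le M$ for all $f\in\mathcal F$ and $z\in X$.

**Proposition 6.**

1. *$\gamma$ is homogeneous, and subadditive under sums and unions of families. It does not grow when we take the closed symmetric convex hull, repeat points, or multiply by a fixed function with values in $[-1,1]$.*
2. *$\gamma(\mathcal F)\le\sup_{f\in\mathcal F}\big(\sum_z f(z)^2\big)^{1/2}$.*
3. *If $\mathcal F$ spans a space of dimension $r$ and all its values lie in $[-M,M]$, then $\gamma(\mathcal F)\le rM$.*
4. *Let the families $\mathcal F_\nu$ be supported on sets $X_\nu$, with $\gamma(\mathcal F_\nu)\le M$, and let every point lie in at most $r'$ of these sets. Then the sums of at most $r$ functions from distinct $\mathcal F_\nu$ form a family with $\gamma\le M\sqrt{rr'}$.*

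*Proof.* For sums and unions, concatenate the vectors. For fixed $\mathbf b_z$, the functions $z\mapsto\langle\mathbf a,\mathbf b_z\rangle$ with $|\mathbf a|^2\le M$ form a compact symmetric convex set. The rest of item 1 follows by copying or scaling vectors.

In the other items it suffices, by rescaling, to bound $\sup|\mathbf a_f|\cdot\max|\mathbf b_z|$. For item 2, let the $\mathbf b_z$ be orthonormal. For item 3, choose $r$ points whose evaluation functionals have maximum absolute determinant. By Cramer's rule, every evaluation is a combination of these with coefficients in $[-1,1]$. For item 4, the direct sum of the factorizations has squared lengths at most $rM$ and $r'M$. ∎

**Theorem 7** (Banaszczyk [24], in the form given in [18]). *For finite $\mathcal F$ there is $\chi\colon X\to\{-1,1\}$ with $|\sum_z\chi(z)f(z)|=O\big(\gamma(\mathcal F)\sqrt{\log(2|\mathcal F|)}\big)$ for all $f\in\mathcal F$.*

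# 3 $\varepsilon$-coresets for the Median and Means Objectives

We begin with the lower bound. Sections 3.2 and 3.3 then bound the factorization norm of a clipped distance function, and Section 3.4 turns this bound into a coreset.

## 3.1 Why One Center Already Needs a Large Coreset

For a positive integer $R$, let
$$\Gamma=\{0,\tfrac1R,\dots,\tfrac{R-1}R\}^{2d-1},\qquad n=|\Gamma|=R^{2d-1},\qquad Y=[-2d,2]\times[0,1]^{2d-2}.$$
We write the points of $\Gamma$ as $(t,\xi)$ and those of $Y$ as $(t',\xi')$, with $t,t'\in\mathbb R$. Let $L\ge3d$ be a large constant, and split $u=(u_1,\bar u)$ and $w=(w_1,\bar w)$. A point of $\Gamma$ defines an input $z$, and a point of $Y$ defines a center $c$, by
$$\begin{aligned}(\bar u,\bar w)&=\xi,& w_1&=0,& u_1&=(t-\langle\bar u,\bar w\rangle)/L,\\ (\bar w',\bar u')&=\xi',& w_1'&=-L,& u_1'&=(t'+\langle\bar u',\bar w'\rangle)/L.\end{aligned}$$
We identify the points with these segments. With $A=|p-x|^2$ and $B=|q-y|^2$, equation (1) gives
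$$A-B=t-t'-\langle\xi,\xi'\rangle. \tag{2}$$
All coordinates of $p$, $q$, $x+\frac L2e_1$ and $y+\frac L2e_1$ lie in $[-1,1]$. We put $\zeta=(z+\mathbf 1)/2\in[0,1]^{2d}$.

*Proof of Theorem 1.* Suppose that every finite $T$ has a weighted set of at most $M$ segments that satisfies the guarantee for all single centers from $T$. Take $R=\lfloor c_0\varepsilon^{-1/(d+1)}\rfloor$ for a small constant $c_0>0$, so that $n=\Theta(\varepsilon^{-\theta})$. We may assume $1\le M\le n$.

For $U\subseteq\Gamma$ let $\Psi_U(c)=\sum_{z\in U}|A-B|$. A greedy choice gives $2^{\Omega(n)}$ subsets of $\Gamma$ whose pairwise symmetric differences have size at least $n/4$. By (2) and Lemma 8 below, any two of them satisfy
$$\max_Y|\Psi_U-\Psi_{U'}|=\Omega(R^{-3/2}\sqrt n)=\Omega(nR^{-(d+1)}). \tag{3}$$

We now give a short description of $\Psi_U$. Let $Y'\subset Y$ be a finite $\varepsilon$-net that contains the corners of $Y$. By (2), $\Psi_U$ is $O(n)$-Lipschitz, so it suffices to describe it on $Y'$. By Lemma 9, it is determined up to $O(\varepsilon n)$ by approximations, up to $O(\varepsilon n)$, of the numbers $\sum_{z\in U}\zeta^\omega$ and the functions
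$$\Phi_{U,\omega}(c)=\sum_{z\in U}\zeta^\omega\|z-c\|^\alpha ,$$
where $\omega$ ranges over a set $I$ of multi-indices. Each number takes $O(\log(1/\varepsilon))$ bits. By Lemma 10, each function takes $O(M\log(1/\varepsilon))$ bits.

The constants in these errors do not depend on $c_0$. For small $c_0$, equation (3) therefore shows that the chosen subsets have distinct descriptions. Hence $|I|\,M\log(1/\varepsilon)=\Omega(n)$, and the bounds on $|I|$ in Lemma 9 finish the proof. ∎

**Deferred lemmas.**

**Lemma 8.** *For $\chi\colon\Gamma\to\mathbb R$, let $g(t',\xi')=\sum_\Gamma\chi(t,\xi)\,|t-t'-\langle\xi,\xi'\rangle|$. Then $\max_Y g^2=\Omega\big(R^{-3}\sum_\Gamma\chi^2\big)$.*

*Proof.* Let $\delta=1/(4R)$. The second difference of $g$ in $t'$ with step $\delta$ is
$$\Delta(t',\xi')=2\sum_\Gamma\chi(t,\xi)\big(\delta-|t-t'-\langle\xi,\xi'\rangle|\big)_+ .$$
For $\xi'\in[0,1]^{2d-2}$ it vanishes unless $t'\in[-2d+2-\delta,1+\delta]$. Thus $\int_{\mathbb R}\Delta^2\,dt'=O(\max_Yg^2)$.

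The Fourier transform of $(\delta-|\cdot|)_+$ is $(\sin(\pi\lambda\delta)/\pi\lambda)^2$, which is at least $(2\delta/\pi)^2$ for $\lambda\in[R,2R]$. Plancherel's theorem gives
$$\max_Yg^2=\Omega(R^{-4})\int_R^{2R}\Big|\sum_\Gamma\chi(t,\xi)\,e^{2\pi i(\lambda t-\langle\lambda\xi',\xi\rangle)}\Big|^2d\lambda .$$
Integrate over $\xi'$, substitute $v=\lambda\xi'$, and keep only $v\in[0,R]^{2d-2}$. The Jacobian is at least $(2R)^{-(2d-2)}$. The exponentials are orthogonal on the cube $[R,2R]\times[0,R]^{2d-2}$, so the remaining integral equals $R^{2d-1}\sum\chi^2$. ∎

**Lemma 9.** *There are a set $I$ of multi-indices and coefficients with $\sum_{\omega\in I}(|a_\omega(c)|+|b_\omega(c)|)=O(1)$ such that, for $z\in\Gamma$ and $c\in Y$,*
$$|A-B|=\sum_{\omega\in I}\zeta^\omega\big(a_\omega(c)\|z-c\|^\alpha-b_\omega(c)\big)+O(\varepsilon).$$
*Here $|I|=O(1)$ for $\alpha=2$, and $|I|=O(\log^{2d}(1/\varepsilon))$ for $\alpha=1$.*

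*Proof.* For $\alpha=2$, use $|A-B|=2\|z-c\|^2-(A+B)$. For $\alpha=1$, use
$$|A-B|=2H\|z-c\|-H^2,\qquad H=\sqrt A+\sqrt B.$$
On the complex polydisc $|\zeta_i|\le4$, both polynomials $A$ and $B$ equal $L^2/4+O(L)$. For a large enough constant $L$, the function $H$ is therefore holomorphic and bounded there. By Cauchy's estimate, the Taylor coefficients of $H$ and $H^2$ are $O(4^{-|\omega|})$. Truncate both series at degree $O(\log(1/\varepsilon))$. ∎

**Lemma 10.** *Under the assumption in the proof of Theorem 1, $O(M\log(1/\varepsilon))$ bits determine $\Phi_{U,\omega}$ on $Y'$ up to $O(\varepsilon n)$.*

*Proof.* For a large integer $m$, let $T$ consist of the segments in $Y'$ and, for each $z\in U$, of $\lceil m\zeta^\omega\rceil$ distinct new segments within distance $1/m$ of $z$. As $m\to\infty$, we have $\operatorname{cost}(T,\{c\})/m\to\Phi_{U,\omega}(c)=O(n)$. For large $m$, a coreset for $T$ thus gives segments $z_i$ and weights $\mu_i\ge0$ with
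$$\sum_{i=1}^M\mu_i\|z_i-c\|^\alpha=\Phi_{U,\omega}(c)+O(\varepsilon n)\qquad(c\in Y').$$

Write the left side as $\sum_i\tilde\mu_i\psi_{z_i}(c)$, where
$$\tilde\mu_i=\mu_i(1+\|z_i\|)^\alpha,\qquad \psi_z(c)=\Big(\frac{\|z-c\|}{1+\|z\|}\Big)^\alpha .$$
Two corners $c_1,c_2$ of $Y$ have Fréchet distance at least $1/2$. Hence $1+\|z\|=O(\|z-c_1\|+\|z-c_2\|)$ for all $z$, and so $\sum_i\tilde\mu_i=O(n)$.

The functions $\psi_z$ are uniformly bounded and $O(1)$-Lipschitz in $z$. They are within $O(\varepsilon)$ of $1$ when $\|z\|\ge1/\varepsilon$. A fixed list of $\varepsilon^{-O(1)}$ functions therefore approximates all of them up to $O(\varepsilon)$. For each $i$, store an index into this list and the value $\tilde\mu_i$ rounded to a multiple of $\varepsilon n/M$. ∎

## 3.2 Turning Ties into Incidences

For $\tau\in(1,4]$, define the *clipped cost*
$$f_{C,\tau}(z)=\min\{\tau,\max\{1,\operatorname{dist}(z,C)^2\}\}.$$
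It is $O(1)$-Lipschitz. We examine it on a cube $\kappa_0\subset\mathbb R^{2d}$ of side $\rho_0=1/(8\sqrt d)$.

For the centers $(x_j,y_j)\in C$, put $A_j=|p-x_j|^2$ and $B_j=|q-y_j|^2$. The *pieces* are the constants $1$ and $\tau$, together with those $A_j$ and $B_j$ that take a value in $[1,4]$ on $\kappa_0$. Clipping commutes with minima and maxima, so at each point of $\kappa_0$ the function $f_{C,\tau}$ equals a piece. The square root of every piece stays in $[1/2,3]$ on $\kappa_0$. In particular, the pieces are $O(1)$-Lipschitz there.

A *tie* is the difference of two pieces, taken up to sign. We ignore the constant $\tau-1$. Call $C$ *regular* if the $x_j$ are distinct and have distinct bisectors, and likewise the $y_j$. For regular $C$, the ties are pairwise non-proportional. Each is linear or a quadric of rank at least three, hence irreducible. So the common zeros of two ties form a variety of dimension at most $2d-2$. Moreover, no tie has a vanishing gradient on $\kappa_0$.

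We next represent segments by flats, so that a tie can vanish only where two varieties meet.

**Definition 11.** A *chart* is one of the following $2d+2$ assignments of a flat $F_z\subset\mathbb R^s$ to each segment $z$.

* The two *endpoint charts* have $s=d$, and $F_z=\{p\}$ or $F_z=\{q\}$, respectively.
* A *motion chart* has $s=2d-1$. For an index $i\le d$ and $a\in e_i^\perp$, let $S_aw=\langle a,w\rangle e_i-w_ia$, and put
$$F_z=\{(a,b)\in e_i^\perp\times\mathbb R^d: u=S_aw+b\}.$$
Another $d$ motion charts arise by exchanging $u$ and $w$.

In each chart, $F_z$ has codimension $d$ and dimension at most $d-1$. The map $S_a$ is skew-symmetric. The equation $u=S_aw+b$ says that a rigid motion, written in Cayley's parametrization, takes $p$ to $q$.

Let $K$ be a sufficiently large constant that depends only on $d$.

**Definition 12.** Let $h$ be a polynomial of degree at most two on $\mathbb R^{2d}$, and let $G\subset\mathbb R^s$ be a flat or a sphere of dimension $d-1$. The pair $(h,G)$ is *admissible* in a chart if the following hold for all $z\in[0,1]^{2d}$.

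* **(A1)** $|h(z)|\le K$, and $|h(z)|\le K|g-g'|$ for all $g\in F_z$, $g'\in G$.
* **(A2)** If $h(z)=0$, there is $g^*(z)\in F_z\cap G$ with $|g^*(z)|\le K$ and $|g^*(z)-g|\le K|g-g'|$ for all $g\in F_z$, $g'\in G$.

For a tie $h$ and a subcube $\kappa=z_0+\rho[0,1]^{2d}$ of $\kappa_0$, put $h^\kappa(z)=h(z_0+\rho z)/\rho$. If $h$ depends on only one endpoint, let $G$ be the zero set of $h^\kappa$ in the corresponding endpoint chart. If $h=A_i-B_j$, let $G=F_c$ in a motion chart, where $c=((x_i,y_j)-z_0)/\rho$.

**Proposition 13.** *If $C$ is regular and the tie $h$ has a zero in $\kappa$, then $(h^\kappa,G)$ is admissible in some chart.*

*Proof.* Since $h$ is $O(1)$-Lipschitz on $\kappa$ and has a zero there, $|h^\kappa|=O(1)$ on the unit cube.

Suppose that $h$ depends only on $p$. Then $G$ is a hyperplane or a sphere, and on the unit cube $|h^\kappa(p)|$ is at most $12$ times the distance from $p$ to $G$. Take $g^*(z)=p$. The case of $q$ is the same.

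Now let $h=A_i-B_j$, and let $\delta_u,\delta_w$ be the $u$- and $w$-coordinates of $z-c$. By (1) and the bounds on the pieces, on the unit cube we have
$$h^\kappa(z)=\rho\langle\delta_u,\delta_w\rangle,\qquad \rho|\delta_u|,\ \rho|\delta_w|\le6,\qquad \rho^2(|\delta_u|^2+|\delta_w|^2)\ge1 .$$
At $z=0$, some coordinate of $(\delta_u,\delta_w)$ has absolute value at least $1/(\rho\sqrt{2d})$. It varies by at most $2\le1/(4\rho\sqrt d)$ on the unit cube, so its absolute value stays above $1/(4\rho\sqrt d)$. By symmetry we may assume that this coordinate is $\delta_{w,1}$, and we use the motion chart of $e_1$. Then
$$|\delta_{w,1}|\ge1,\qquad|\delta_u|\le24\sqrt d\,|\delta_{w,1}|.$$

For $g=(a,b)\in F_z$ and $g'=(a',b')\in F_c$, put
$$e=\delta_u-S_{a'}\delta_w=S_{a-a'}w+b-b'.$$
As $w$ is bounded, $|e|=O(|g-g'|)$. Skew-symmetry gives $h^\kappa(z)=\rho\langle e,\delta_w\rangle$, which proves (A1).

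If $h^\kappa(z)=0$, let $a^*$ be the projection of $-\delta_u/\delta_{w,1}$ to $e_1^\perp$, and let $b^*=u-S_{a^*}w$. Both are bounded. The equation $\delta_u=S_{a^*}\delta_w$ holds in the coordinates $2,\dots,d$ by definition, and in the first because $\langle\delta_u,\delta_w\rangle=0$. Hence $(a^*,b^*)\in F_z\cap F_c$.

The projection of $e=S_{a^*-a'}\delta_w$ to $e_1^\perp$ is $-\delta_{w,1}(a^*-a')$, so $|a^*-a'|\le|e|$. Together with $b^*-b=S_{a-a^*}w$, this proves (A2). ∎

## 3.3 Factorizing the Clipped Cost

We partition the space of segments until no two ties vanish together in a cell. On such a cell the ties can be treated one at a time, each by a second partition in its chart.

**Theorem 14.** *On any set $X$ of at most $N$ segments, the family of all $f_{C,\tau}$ has $\gamma=O(N^{\beta+\eta})$.*

*Proof.* The function $f_{C,\tau}-\tau$ is non-zero on only $O(1)$ cubes of a grid of side $\rho_0$. By Proposition 6(4), we may therefore assume $X\subset\kappa_0$. By Proposition 6(1) and (2), an arbitrarily small perturbation lets us assume that $X$ is generic.

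*The tree.* Let $D$ be a large constant. Below, $K_1$ is a sufficiently large constant that depends only on $d$ and $k$. A node $\nu$ at depth $j$ has a cube $\kappa_\nu$ of side $\rho_j=\rho_0D^{-j}$ and a non-empty set $X_\nu\subset\kappa_\nu$. The root has $\kappa_0$ and $X$.

Apply Theorem 4 to the points $X_\nu$ and the cube $\kappa_\nu$, and call the polynomial $P_\nu$. Each cell $\sigma$ that meets $X_\nu$ becomes a child, with $X_\sigma=X_\nu\cap\sigma$ and a subcube $\kappa_\sigma\supset\sigma$. At depth $j$ the sets $X_\nu$ are disjoint, and
$$1\le|X_\nu|\le N_j:=(K_1D^{-2d})^jN .$$
For large $D$, the depth is at most $\log N/\log D$.

Split each cell $\sigma$ into $O(1)$ open, simply connected *parts* $\Omega$ of bounded complexity and a remainder, as in Section 2.2. By genericity, each remainder and each $Z(P_\nu)$ contains $O(1)$ points of $X$. For every part and every chart, rescale $\kappa_\sigma$ to the unit cube and apply Lemma 16 below to $\Omega$ and $X_\sigma\cap\Omega$. This produces finitely many non-zero polynomials $P$ on the charts, all independent of $C$ and $\tau$.

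*General position of the centers.* Since $\gamma$ does not grow under closure, it suffices to treat a dense set of center-sets for each $\tau$. We may thus assume that $C$ is regular.

We may also assume that none of these $P$ vanishes identically on a variety $G$ of Section 3.2. Indeed, for each $P$ and each pair of potential pieces, almost every translate of $C$ has this property. In an endpoint chart, translating $C$ translates $G$. In a motion chart, fix $a$ with $P(a,\cdot)\not\equiv0$. The $b$-coordinate of the point of $G$ above $a$ is then a surjective affine function of the translation vector.

*Decomposing $f=f_{C,\tau}$.* Let $\Sigma$ be the set where at least two ties vanish. The root is *active*. A child of an active node is *active* if its cell meets $\Sigma$, and *terminal* otherwise. By Theorem 4(3), an active node has at most $K_1D^{2d-2}$ active children. Hence there are $O((K_1D^{2d-2})^j)$ active or terminal nodes at depth $j$.

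Let $m_\nu$ be the value of $f$ at the midpoint of $\kappa_\nu$. Let $m'_\nu$ be the corresponding value for the parent, or $0$ at the root. Put $Y_\nu=X_\nu$ for terminal nodes and $Y_\nu=X_\nu\cap Z(P_\nu)$ for active nodes. Telescoping along the path of each point gives
$$f=\sum_{\nu\text{ active or terminal}}f_\nu,\qquad f_\nu=(m_\nu-m'_\nu)\mathbf 1_{X_\nu}+(f-m_\nu)\mathbf 1_{Y_\nu}.$$

We claim that, for a fixed node $\nu$ at depth $j$, the possible functions $f_\nu$ have $\gamma=O(\rho_jN_j^{\beta+\eta})$. The constant term and the $O(1)$ exceptional points contribute $O(\rho_j)$, by Proposition 6(3). On a part $\Omega$ of a terminal cell, Lemma 15 below gives
$$f-m_\nu=(f_0-m_\nu)+\sum_h\varphi_hh .$$
The first term is a polynomial of degree at most two with values $O(\rho_j)$, so it contributes $O(\rho_j)$. After rescaling, each of the $O(1)$ other terms equals $\rho_j\varphi_hh^{\kappa_\nu}$. By Proposition 13 and Lemma 16, it contributes $O(\rho_jN_j^{\beta+\eta})$. This proves the claim.

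By Proposition 6(4), depth $j$ contributes
$$O\big((K_1D^{2d-2})^{j/2}D^{-j}N_j^{\beta+\eta}\big)=O\big(K_1^jD^{(d-2-2d\beta)j}N^{\beta+\eta}\big)=O(K_1^jN^{\beta+\eta}),$$
where we used $\beta\le1/2$ and $2d\beta\ge d-2$. For large $D$, the sum over $j\le\log N/\log D$ is $O(N^{\beta+2\eta})$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Deferred lemmas.**

**Lemma 15.** *Let $C$ be regular. Let $\Omega\subset\kappa_0$ be open, simply connected and of bounded complexity, and suppose that no two ties vanish together in $\Omega$. Then on $\Omega$*
$$f_{C,\tau}=f_0+\sum_h\varphi_hh ,$$
*where $f_0$ is a piece that agrees with $f_{C,\tau}$ somewhere in $\Omega$, the sum runs over the ties with a zero in $\Omega$, and each $\varphi_h$ is $O(1)$ and constant on the components of $\Omega\setminus Z(h)$.*

*Proof.* Write $f=f_{C,\tau}$. By continuity, $f$ equals a single piece on any connected set where no tie vanishes.

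A point of $Z(h)\cap\Omega$ has a neighborhood $V$ that avoids the zeros of the other ties and is cut by $Z(h)$ into two connected halves. The pieces on the two halves agree on $Z(h)\cap V$, so their difference is $0$ or $\pm h$. Thus $\Omega$ is covered by connected open sets $V$ on which
$$f=f_V+\sum_h\varphi_{h,V}\,h,\qquad\varphi_{h,V}=e_{h,V}\mathbf 1_{h>0}.$$
Here $f_V$ is a piece and $e_{h,V}\in\{0,\pm1\}$, with $e_{h,V}=0$ if $V$ misses $Z(h)$.

At a point of $Z(h)$, the number $e_{h,V}$ is determined by the two adjacent pieces. Hence $\varphi_{h,V}-\varphi_{h,V'}$ is locally constant on $V\cap V'$. As $\Omega$ is simply connected, continuation along paths gives a function $\varphi_h$ on $\Omega$ that differs from each $\varphi_{h,V}$ by a constant.

Normalize all $\varphi_h$ to vanish at one point where no tie vanishes. The function $f-\sum_h\varphi_hh$ is locally a polynomial, hence a single polynomial on $\Omega$. Near the chosen point it is a piece. Finally, $\varphi_h$ changes by at most one across $Z(h)$, and $\Omega\setminus Z(h)$ has $O(1)$ components, so $\varphi_h=O(1)$. ∎

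The next lemma is where the dimension drops from $2d$ to $2d-1$.

**Lemma 16.** *Fix a chart, an open set $\Omega\subset[0,1]^{2d}$ of bounded complexity, and a generic set $X\subset\Omega$ of at most $n$ points, $n\ge1$. There is a finite set $\mathcal P$ of non-zero polynomials on $\mathbb R^s$ with the following property. Consider all functions $\varphi h$ on $X$ such that*

* *$(h,G)$ is admissible for some $G$ on which no member of $\mathcal P$ vanishes identically, and*
* *$\varphi\colon\Omega\to[-1,1]$ is constant on the components of $\Omega\setminus Z(h)$.*

*This family has $\gamma=O(n^{\beta+\eta})$, where the constant may depend on the complexity of $\Omega$.*

*Proof.* Let $D$ be a large constant, unrelated to the one in Theorem 14, and let $J=\lceil\log n/((2d-1)\log D)\rceil$. Below, $K_2$ is a sufficiently large constant that depends only on $d$.

*The tree.* A node $\nu$ at depth $j\le J$ has a set $X_\nu\subseteq X$ and a cube $\kappa_\nu\subset\mathbb R^s$ of side $r_j$, where
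$$r_0=4K,\qquad r_{j+1}=4(K+1)\sqrt s\,r_j/D .$$
The root has $X$ and $[-2K,2K]^s$.

If $j<J$, apply Theorem 4 to $\kappa_\nu$ and the flats $F_z$, $z\in X_\nu$. Points with the same flat lie in a hyperplane, so no flat occurs more than $2d$ times. Put the resulting polynomial $P_\nu$ into $\mathcal P$. Every cell $\sigma$ becomes a child, with
$$O_\sigma=\{z\in\mathbb R^{2d}:F_z\cap\sigma\ne\emptyset\},\qquad X_\sigma=X_\nu\cap O_\sigma,$$
and with $\kappa_\sigma$ centered at a point of $\sigma$. At depth $j$ we have
$$r_j=O((K_2/D)^j),\qquad|X_\nu|\le(K_2/D^d)^jn,$$
and every point lies in at most $(K_2D^{d-1})^j$ of the sets $X_\nu$.

*Classes.* Membership in $\Omega$, or in a set $O_\sigma$, is determined by the signs of $O(1)$ non-zero polynomials of degree $O(1)$. For a node $\nu$ at depth $j<J$, collect these polynomials for $\Omega$, for the children of $\nu$, and for the children of all ancestors of $\nu$. The *classes* of $\nu$ are the components of the complement of their zero sets.

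Only $O(j+1)$ polynomials are collected. So there are $O((j+1)^{2d})$ classes, and by genericity $O(j+1)$ points of $X$ lie in no class. It is important that these numbers are polynomial, and not exponential, in the depth. Each class of $\nu$ lies inside a class of its parent.

*Distributing the points.* Fix $h$, $G$ and $\varphi$. We assign open sets $W_\nu\subseteq\Omega$ to the nodes, starting with $\Omega$ at the root. We maintain the invariant
$$X\cap W_\nu\subseteq X_\nu,\qquad|h|\le r_j\text{ on }W_\nu,\qquad g^*(z)\in\operatorname{int}\kappa_\nu\text{ for }z\in W_\nu\cap Z(h). \tag{4}$$
At the root it holds by admissibility.

Let $\nu$ have depth $j<J$. Each class of $\nu$ lies inside $W_\nu$ or is disjoint from it. Suppose that a class $U\subseteq W_\nu$ contains a zero $z$ of $h$.

The set $G$ is a connected analytic manifold and $P_\nu\not\equiv0$ on it. So there are points $g'\in G\setminus Z(P_\nu)$ arbitrarily close to $g^*(z)$. By (4), such a point lies in a cell $\sigma$ of $\nu$. If $g'$ is close enough, Definition 11 shows that $g'\in F_{z'}$ for some $z'$ in the open set $U$. Thus $U$ meets $O_\sigma$, and since $U$ is a class, $U\subseteq O_\sigma$.

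Assign $U$ to exactly one such $\sigma$, and let $W_\sigma$ be the union of the classes assigned to $\sigma$. For every $z\in W_\sigma$, both $F_z$ and $G$ meet $\sigma$, which has diameter at most $\sqrt s\,r_j/D$. Hence (A1) and (A2) give (4) for $\sigma$. Only cells that meet $G$ receive classes, so at most $(K_2D^{d-1})^j$ nodes at depth $j$ have $W_\nu\neq\emptyset$.

*The bound.* The sets $W_\nu\setminus\bigcup_{\sigma\text{ child of }\nu}W_\sigma$ partition $\Omega$, and we split $\varphi h$ accordingly.

At a node $\nu$ of depth $j<J$, this set consists of classes without a zero of $h$ and of points in no class. On each of these classes $\varphi$ is constant. The term of $\nu$ is therefore a polynomial of degree at most two on each class, with arbitrary values at $O(j+1)$ further points of $X$. So it lies in a fixed space of dimension $O((j+1)^{2d})$. By (4), it is supported on $X_\nu$ and bounded by $r_j$. By Proposition 6(3) and (4), depth $j$ contributes
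$$O\big((j+1)^{2d}r_j(K_2D^{d-1})^j\big)=O\big((j+1)^{2d}K_2^{2j}D^{(d-2)j}\big).$$

At depth $J$, the number of remaining points is at most
$$(K_2D^{d-1})^J(K_2/D^d)^Jn\le K_2^{2J}D^{(2d-2)J}.$$
Their values are at most $r_J$ in absolute value. By Proposition 6(2), they contribute $O(K_2^{2J}D^{(d-2)J})$.

Finally, $D^{(d-2)J}=O(n^\beta)$, and for large $D$ we have $(J+1)^{2d+1}K_2^{2J}=O(n^\eta)$. ∎

## 3.4 An $\varepsilon$-coreset Construction

If $|T|\le k$, then $T$ is its own coreset. Otherwise, let $C^*$ be an optimal center-set, which has positive cost, and partition $T$ into its clusters. For $z$ in the cluster $T'$ with center $c^*$, define
$$\lambda(z)=\frac{\|z-c^*\|^\alpha}{\operatorname{cost}(T,C^*)}+\frac1{|T'|},\qquad v_C(z)=\frac{\operatorname{dist}(z,C)^\alpha}{\lambda(z)\operatorname{cost}(T,C)}.$$
Then $\Lambda:=\sum_{z\in T}\lambda(z)\le k+1$.

Let $\varrho=\operatorname{dist}(c^*,C)$. Summing $\varrho^\alpha\le2\|z-c^*\|^\alpha+2\operatorname{dist}(z,C)^\alpha$ over $T'$ gives $\varrho^\alpha|T'|\le4\operatorname{cost}(T,C)$. Therefore
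$$m_C(z):=\frac{\|z-c^*\|^\alpha+\varrho^\alpha}{\lambda(z)\operatorname{cost}(T,C)}\le4,\qquad0\le v_C(z)\le2m_C(z)\le8. \tag{5}$$

The construction has four steps.

1. Let $N^*$ be the least power of two above $K_3\varepsilon^{-\theta-\eta}$, for a large constant $K_3$.
2. Choose a multiset $X$ of segments from $T$ whose size is a power of two, at least $N^*$. Its relative frequencies must be within $\varepsilon/(16\Lambda)$ of $\lambda/\Lambda$ in the $\ell_1$-norm.
3. While $|X|>N^*$, replace $X$ by the half given by Lemma 17 below.
4. Give each remaining copy of $z$ the weight $\Lambda/(N^*\lambda(z))$.

### Correctness Analysis

*Proof of Theorem 2.* The mean of $v_C$ under the distribution $\lambda/\Lambda$ is exactly $1/\Lambda$. By (5), step 2 changes this mean by at most $\varepsilon/(2\Lambda)$.

Apply Lemma 17 with the constant $\eta'>0$ given by $1-\beta-\eta'=1/(\theta+\eta)$. The changes in step 3 form a geometric series with sum $O((N^*)^{-1/(\theta+\eta)})$. For large $K_3$, this is at most $\varepsilon/(2\Lambda)$.

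The weighted cost of the output equals $\Lambda\operatorname{cost}(T,C)$ times the final mean of $v_C$. It therefore lies within $(1\pm\varepsilon)\operatorname{cost}(T,C)$ for every $C$. ∎

**Deferred lemmas.**

**Lemma 17.** *Every multiset $X$ of $N$ segments from $T$, with $N$ even, has a submultiset of size $N/2$ on which the mean of every $v_C$ differs from its mean on $X$ by $O(N^{\beta-1+\eta})$.*

*Proof.* Treat $\operatorname{cost}(T,C)^{2/\alpha}$ as a variable $\psi$ alongside the $2dk$ coordinates of the centers. The inequality $v_C(z)\ge i/N$ is equivalent to
$$\operatorname{dist}(z,C)^2\ge(i\lambda(z)/N)^{2/\alpha}\psi .$$
So the vector $(\lfloor Nv_C(z)\rfloor)_{z\in X}$ is determined by the signs of $O(N^2)$ quadratic polynomials, and it takes $N^{O(1)}$ values. Choose one $v_C$ for each value, and add the constant function $1$.

Apply Theorem 7 to this family, using Lemma 18 with $\eta/2$. We obtain signs for which all its signed sums are $O(N^{\beta+\eta})$. Every other $v_C$ is within $1/N$ of a chosen one at each point, so it obeys the same bound.

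Since the constant function is included, changing $O(N^{\beta+\eta})$ signs makes the two sign classes equal in size. By (5), this preserves the bound. Keep the positive class. ∎

**Lemma 18.** *On any multiset of at most $N$ segments from $T$, the family of all $v_C$ has $\gamma=O(N^{\beta+\eta})$.*

*Proof.* We first remove the lower clipping. Let $\Theta(v)=\min\{2,\max\{1,v\}\}^\alpha-1$. Then $\Theta(\operatorname{dist}(\cdot,C))=f_{C,4}^{\alpha/2}-1$, and direct integration gives
$$\sqrt{f_{C,4}}=\frac12+\frac14f_{C,4}+\frac14\int_1^4f_{C,\tau}\,\tau^{-3/2}\,d\tau .$$
By Proposition 6(1), the bound of Theorem 14 thus holds for the functions $\Theta(\operatorname{dist}(\cdot,C))$, for both values of $\alpha$. Moreover, $\min\{v,1\}^\alpha=\sum_{j\ge1}2^{-j\alpha}\Theta(2^jv)$ for $v\ge0$. Applying the bound to scaled copies of the multiset, we obtain for every fixed $r>0$
$$\gamma\big(\{\min\{\operatorname{dist}(\cdot,C)/r,1\}^\alpha\}_C\big)=O(N^{\beta+\eta}). \tag{6}$$

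It suffices to treat one cluster, with center $c^*$, and we may assume $N\ge8$. The functions $m_C$ span a space of dimension at most two, so they have $\gamma=O(1)$ by (5). It remains to treat $v_C-m_C$, which vanishes at $z=c^*$.

*Ring* $j\in\mathbb Z$ consists of the segments of the cluster with $2^j\le\|z-c^*\|<2^{j+1}$. It is *critical* for $C$ if some $c\in C$ has $2^j/N\le\|c-c^*\|\le2^jN$. Each $C$ has $O(\log N)$ critical rings.

On a ring that is not critical, there are two cases.

* If $\varrho<2^j/N$, then $\operatorname{dist}(z,C)=(1\pm1/N)\|z-c^*\|$ and $\varrho\le\|z-c^*\|/N$.
* If $\varrho>2^jN$, then $\operatorname{dist}(z,C)=(1\pm2/N)\varrho$ and $\|z-c^*\|\le2\varrho/N$.

In both cases (5) gives $|v_C-m_C|=O(1/N)$. By Proposition 6(2), these rings together contribute $O(1)$.

On a critical ring $j$, let $r$ be the least integer power of two with $r\ge\varrho+2^{j+1}$. Since $\varrho\le2^jN$, there are $O(\log N)$ possible values of $r$ for this ring. On the ring we have $\operatorname{dist}(z,C)\le r\le2\varrho+4\|z-c^*\|$. With $\lambda_j$ the minimum of $\lambda$ on the ring,
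$$v_C(z)=\frac{r^\alpha}{\lambda_j\operatorname{cost}(T,C)}\cdot\frac{\lambda_j}{\lambda(z)}\cdot\min\{\operatorname{dist}(z,C)/r,1\}^\alpha .$$
The first factor is independent of $z$, and it is $O(1)$ by (5). The second is independent of $C$ and at most one. By (6), the restrictions of $v_C-m_C$ to this ring, over all $C$ for which it is critical, have $\gamma=O(N^{\beta+\eta}\log N)$.

The rings are disjoint, so Proposition 6(4) gives the total $O(N^{\beta+\eta}\log^{3/2}N)$. Since $\eta$ is arbitrary, the lemma follows. ∎

# 4 Discussion

For fixed $k$ and $d\ge2$, we have determined the exponent of $1/\varepsilon$ for median and means coresets of line segments. This quantifies the failure of the centroid observed in [1]. The $1$-means of points has exact coresets of constant cardinality. The $(1,2)$-Means of segments has the same exponent as the median objective with any fixed number of centers.

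The two bounds still differ by a factor $\varepsilon^{-o(1)}$, and we have not optimized the dependence on $k$ and $d$. The lower bound uses non-negative weights to describe a coreset with few bits, so signed weights are not covered.

The upper bound uses that every tie involving both endpoints compares two distances between points, and so is witnessed by a rigid motion. Once the inputs or the centers have a third vertex, distances between vertices and edges also enter the Fréchet distance. Theorem 2 does not cover that case.

# Bibliography

[1] D. Rohde. *Coresets for $(k,l)$-Clustering under the Fréchet Distance.* Master's thesis, 2018. arXiv:1901.01870.

[2] M. Buchin, D. Rohde. Coresets for $(k,\ell)$-median clustering under the Fréchet distance. arXiv:2104.09392.

[3] A. Nath. Coresets for $k$-median clustering under Fréchet and Hausdorff distances. arXiv:2104.12141.

[4] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, X. Wu. The power of uniform sampling for coresets. FOCS 2022.

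[5] V. Cohen-Addad, A. Draganov, M. Russo, D. Saulpic, C. Schwiegelshohn. A tight VC-dimension analysis of clustering coresets with applications. arXiv:2501.06588.

[6] A. Munteanu, M. Russo, D. Saulpic, C. Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490.

[7] L. Huang, R. Huang, Z. Huang, X. Wu. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737.

[8] P. Afshani, C. Schwiegelshohn. Optimal coresets for low-dimensional geometric median. ICML 2024.

[9] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[10] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[11] Y. Li, H. Lin, D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. arXiv:2211.07132.

[12] G. Elekes, M. Sharir. Incidences in three dimensions and distinct distances in the plane. *Combin. Probab. Comput.* 20, 2011.

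[13] L. Guth, N. H. Katz. On the Erdős distinct distances problem in the plane. *Ann. of Math.* 181, 2015.

[14] S. Bardwell-Evans, A. Sheffer. A reduction for the distinct distances problem in $\mathbb R^d$. *J. Combin. Theory Ser. A* 166, 2019.

[15] P. K. Agarwal, J. Matoušek, M. Sharir. On range searching with semialgebraic sets II. *SIAM J. Comput.* 42, 2013.

[16] E. Ezra, M. Sharir. On ray shooting for triangles in 3-space and related problems. *SIAM J. Comput.* 51, 2022.

[17] P. K. Agarwal, B. Aronov, E. Ezra, M. J. Katz, M. Sharir. Intersection queries for flat semi-algebraic objects in three dimensions and related problems. arXiv:2203.10241.

[18] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

[19] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 1993.

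[20] M. Langberg, L. J. Schulman. Universal $\varepsilon$-approximators for integrals. SODA 2010.

[21] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.* 39, 2009.

[22] L. Guth. Polynomial partitioning for a set of varieties. arXiv:1410.8871.

[23] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd edition, Springer, 2006.

[24] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms* 12, 1998.
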